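# Approximating Vertex Connectivity in One Pass Requires Nearly Quadratic Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The edge connectivity of an $n$-vertex graph can be approximated in one pass over its edges using near-linear space. For vertex connectivity, Guha, McGregor, and Tench (PODS 2015) gave an approximation algorithm that uses $O(kn \operatorname{polylog} n)$ space, where $k$ bounds the connectivity. We show that this dependence on $k$ is nearly optimal, even for a small polynomial approximation factor, on simple graphs, and without deletions.

Specifically, for every $\epsilon>0$ there is a $\delta>0$ such that, for large $k$ and all $n\ge k^{1+\epsilon}$, any randomized one-pass algorithm that distinguishes vertex connectivity at most $k$ from vertex connectivity at least $k^{1+\delta}$ needs $nk^{1-\epsilon}$ bits. In particular, an $n^{o(1)}$-approximation needs $n^{2-o(1)}$ bits, although the algorithm only has to output a number. The proof hides a matching problem behind a small separator and amplifies a constant gap for that problem using algebraic curves.

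## 1 Introduction

A graph stream algorithm reads the edges of a graph one at a time and must then answer a question about the graph from a small summary. Questions about edge cuts are well understood in this model. For fixed $\epsilon$, a summary of $\tilde O(n)$ bits preserves the size of every edge cut up to a factor $1+\epsilon$, even if the stream contains deletions [1]. Here $\tilde O$ hides factors polylogarithmic in $n$.

Guha, McGregor, and Tench [15] studied the corresponding question for the *vertex connectivity* $\kappa(G)$, the least number of vertices whose removal disconnects $G$. They obtained a $(1+\epsilon)$-approximation in $\tilde O(kn/\epsilon)$ space, where $k$ is an upper bound on $\kappa(G)$, and remarked that vertex connectivity seems harder to estimate than edge connectivity. When $k$ is close to $n$, their summary is as large as the graph.

A factor of $k$ is known to be needed for an exact answer. But this is also true for edge connectivity [21], where approximation removes it. In this paper we show that, for vertex connectivity in one pass, even a very coarse approximation removes almost none of it.

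### 1.1 Our Contributions and Related Work

**Vertex Connectivity.** Our main result is the following.

**Theorem 1.** *For every $\epsilon>0$ there are $\delta>0$ and $k_0$ such that the following holds for all $k\ge k_0$ and $n\ge k^{1+\epsilon}$. Any one-pass algorithm that distinguishes $\kappa(G)\le k$ from $\kappa(G)\ge k^{1+\delta}$ with probability at least $3/4$, given an insertion-only stream of the edges of a simple $n$-vertex graph $G$, uses at least $nk^{1-\epsilon}$ bits of space.*

**Corollary 2.** *For every $\epsilon>0$ there is a $\delta>0$ such that, for large $n$, estimating $\kappa(G)$ within a factor $n^{\delta}$ in this model requires $n^{2-\epsilon}$ bits.*

One can test exactly whether $\kappa(G)\le k$ in $\tilde O(kn)$ space. This follows from Eppstein et al. [11] for insertion-only streams. Assadi and Shah [5] proved it for streams with deletions by sharpening the analysis in [15]. Hence Theorem 1 is tight in both models up to a factor $k^{\epsilon}\operatorname{polylog} n$. We do not determine the best dependence of $\delta$ on $\epsilon$, and we make no claim about multiple passes.

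The earlier lower bounds for this problem concern exact answers. Guha et al. [15] proved an $\Omega(kn)$ bound for testing whether a queried set of $k$ vertices is a separator. Sun and Woodruff [21] proved an $\Omega(kn)$ bound for testing $k$-connectivity, and Assadi and Shah [5] extended it to $\Omega(kn/P)$ for $P$ passes; both use parallel edges. Blikstad et al. [8] proved an $\Omega(n^{3/2}/P)$ bound for computing $\kappa(G)$ in simple graphs.

Lower bounds for estimating matching size, such as those in [4], transfer to vertex connectivity by placing a bipartite graph between two cliques. Without deletions, however, the greedy algorithm 2-approximates matching size in $\tilde O(n)$ space, so that route stops at a factor of 2. We know of no earlier result that excludes even a 2-approximation of $\kappa(G)$ in $\tilde O(n)$ space for insertion-only streams.

**Hiding a Matching Problem.** In Section 3 we turn a small-space algorithm for vertex connectivity into a method for estimating the matching size of a graph whose description is seen only through very noisy channels. The reduction superimposes many matchings, any one of which can be isolated by deleting a few vertices. This is a variant of the matching-contractors of Assadi et al. [3] (see also [16]), and it is used as Ruzsa–Szemerédi graphs are used in [14]. Our construction follows the geometric approach of Behrend [7] and Alon et al. [2]. We also mask bits, as in hidden matching problems [22].

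**Locally Indistinguishable Graphs.** Building on Kuhn et al. [18], Kapralov et al. [17] constructed pairs of graphs with isomorphic local neighborhoods and very different matching sizes. Azarmehr et al. [6] used related graphs against non-adaptive local algorithms. In Section 4 we place such a pair in a vector space over a finite field. The two graphs can then be told apart only by inspecting a set of positions that satisfies a full-rank condition.

**Gap Amplification.** A $d$-fold product turns a constant gap into a gap of $2^{\Omega(d)}$. In Section 5 we build a product of size $2^{O(d)}$ in which full rank in any single coordinate implies full rank over one large field. We use curves with many rational points, in the way they are used for fast multiplication [10] and for reverse multiplication-friendly embeddings [9].

## 2 Models and Preliminaries

**Streams.** An algorithm with space $\sigma$ has at most $2^\sigma$ memory states. It knows $n$ and $k$, has unlimited time, and has free access to a random string. In all our streams each edge is inserted once and none is deleted.

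**Graphs.** We write $\nu(H)$ for the size of a maximum matching in $H$. The two sides of a bipartite graph are called *left* and *right*. By König's theorem, a bipartite graph $H$ has a vertex cover of size $\nu(H)$.

**Probability.** Distance between distributions means total variation distance. We write $\mathsf H$ for entropy in bits. Pinsker's inequality states that a random bit $X$ satisfies $(1-2\,\mathbb P[X=1])^2\le 2(1-\mathsf H(X))$.

**Templates and Channels.** Our intermediate problem concerns bipartite graphs whose left neighborhoods are translates of a few fixed sets.

**Definition 3** (Template)**.** *A* template *consists of an abelian group $\mathbb A$ of order $m$, a finite set $Z$, a set of $p$* players*, a finite set $C$ of* options*, and, for each player $u$ and option $c$, a set $\Gamma(u,c)\subseteq Z\times\mathbb A$ of size at most $|Z|$.*

*A* configuration *$(\mathbf c,\mathbf a)$ gives each player $u$ an option $c_u$ and a vector $a_u\in\{0,1\}^{\mathbb A}$. Its graph $H(\mathbf c,\mathbf a)$ has right side $Z\times \mathbb A$ and a left vertex $(u,x)$ for each player $u$ and each $x\in\mathbb A$. This vertex has neighborhood $\Gamma(u,c_u)+x$ if $a_u(x)=1$ and is isolated otherwise. Translation acts on the second coordinate.*

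**Definition 4** (Channels)**.** *A* channel system *has a randomized map $K_{u,c}$ with domain $\{0,1\}^{\mathbb A}$ for each player $u$ and option $c$. Let $\tau_u(c,x)$ be the largest distance between $K_{u,c}(a)$ and $K_{u,c}(a')$ over inputs $a,a'$ that differ only at $x$. The* total sensitivity *of the system is*

$$\sum_u \mathbb E_{c\in C,\,x\in\mathbb A}\,[\tau_u(c,x)],$$

*where $c$ and $x$ are uniform. The* view *of a configuration consists of $\mathbf c$ and the outputs $K_{u,c_u}(a_u)$, generated with independent randomness for different players.*

From now on we fix $\epsilon\in(0,1/10)$. All constants, and the meaning of "large", depend only on $\epsilon$.

## 3 From Streams to Noisy Channels

To get past the greedy algorithm, we need an instance in which the relevant bipartite graph cannot be recognized while its edges arrive. We will therefore stream many bipartite graphs on the same vertices, and let the last part of the stream select the relevant pieces.

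### 3.1 Warm-Up: Superimposing Matchings

In the next lemma, each map $\phi_s$ is a matching that covers almost all of $\mathbb A$. Once the small set $S_s$ is deleted, no other matching has an edge at a vertex in the image of $\phi_s$.

**Lemma 5.** *There is a $\gamma\in(0,\epsilon]$ such that the following holds for every set $\mathbb A$ of large size $m$. There are a set $U$ with $|U|\le m^{1+\epsilon}$, an integer $t\ge m^{1-\epsilon}$, sets $S_1,\dots,S_t\subseteq \mathbb A$ of size at most $m^{1-\gamma}$, and injections $\phi_s:\mathbb A\setminus S_s\to U$ such that*

$$\phi_s(x)=\phi_{s'}(x')\ \text{ and }\ s\ne s'\quad\Longrightarrow\quad x'\in S_s. \tag{1}$$

*Proof.* Fix an odd integer $b$ with $b^\epsilon\ge16$, and let $D$ be the least integer with $b^D\ge m$. Identify $\mathbb A$ with any $m$ points of the box $\mathcal B=\mathbb Z^D\cap[-b/2,b/2]^D$. The box has $b^D<bm$ points. Let $U=\mathcal B+\mathcal B$, so that $|U|\le(2b)^D\le m^{1+\epsilon}$.

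Points of $\mathcal B$ have at most $b^2D$ different lengths. Also, at most $2^D\binom{2D}{D}\le 8^D$ integer vectors have squared length at most $D$. Choosing greedily among the points of the most common length, we obtain

$$t\ge \frac{b^D}{8^Db^2D}\ge m^{1-\epsilon}$$

points $\xi_1,\dots,\xi_t\in\mathcal B$ of equal length whose pairwise squared distances exceed $D$. Define

$$S_s=\{x\in\mathbb A:|\langle x,\xi_s\rangle|\ge D/4\},\qquad \phi_s(x)=x+\xi_s,$$

with addition in $\mathbb Z^D$. Hoeffding's inequality for a uniform point of $\mathcal B$ gives $|S_s|\le 2bm\exp(-D/(2b^4))$. This is at most $m^{1-\gamma}$ for $\gamma=\min\{\epsilon,1/(4b^4\ln b)\}$ and large $m$.

Finally, suppose $x\notin S_s$ and $x+\xi_s=x'+\xi_{s'}$ with $s\neq s'$. Since $\xi_s$ and $\xi_{s'}$ have equal length,

$$\langle x',\xi_s\rangle=\langle x,\xi_s\rangle+\tfrac12\|\xi_s-\xi_{s'}\|^2>-D/4+D/2=D/4 .$$

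Hence $x'\in S_s$. □

### 3.2 The Reduction

**Theorem 6.** *Consider a template with $m$ large, $p,|Z|\le m^{\gamma/2}$, and $|C|\le m^\epsilon$. Let $n\ge m^{1+3\epsilon}$ and $k<k'$. Let $\mathcal D_0,\mathcal D_1$ be distributions on configurations such that $\nu(H(\mathbf c,\mathbf a))\le k-m$ always holds under $\mathcal D_0$, and $\nu(H(\mathbf c,\mathbf a))\ge k'+m$ always holds under $\mathcal D_1$.*

*Suppose a one-pass algorithm with space $\sigma\le nm^{1-7\epsilon}$ distinguishes $\kappa\le k$ from $\kappa\ge k'$ on simple $n$-vertex graphs with probability at least $3/4$. Then there is a channel system of total sensitivity at most $m^{-\epsilon}$ under which the views of $\mathcal D_0$ and $\mathcal D_1$ have distance at least $1/4$.*

*Proof.* Apply Lemma 5 and take $\lfloor n/(8p|C|m^{1+\epsilon})\rfloor\ge1$ disjoint copies of $U$, each with its own copies of the maps $\phi_s$. Property (1) is preserved, and now

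$$|U|\le \frac{n}{8p|C|},\qquad t\ge\frac{n}{16p|C|m^{2\epsilon}}. \tag{2}$$

**The stream.** The graph $G$ has right vertices $Z\times\mathbb A$. It has a left vertex $(u,c,y,\beta,b)$ for every player $u$, option $c$, element $y\in U$, and bits $\beta,b$. There are at most $n/2$ left vertices. Split the remaining vertices into sets $Q_1,Q_2$, each of size greater than $|Z|m$. Given a configuration $(\mathbf c,\mathbf a)$, generate the stream as follows.

1. Each player $u$ in turn draws independent uniform bits $\mu_u(c,s,x,\beta)$ for all $c\in C$, $s\in[t]$, $x\in\mathbb A$, and $\beta\in\{0,1\}$. Whenever $x\notin S_s$, she joins the left vertex
$$(u,\,c,\,\phi_s(x),\,\beta,\,\mu_u(c,s,x,\beta))$$
to every vertex of $\Gamma(u,c)+x$. She inserts each of her edges once, in a fixed order.

2. A referee draws a uniform $s\in[t]$ and uniform bits $\beta_{u,x}$. He is given $\mathbf c$ and the bits
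$$b_{u,x}=\mu_u(c_u,s,x,\beta_{u,x})\oplus a_u(x)\oplus1 .$$
He selects the set $T$ of left vertices $(u,c_u,\phi_s(x),\beta_{u,x},b_{u,x})$, over all $u$ and all $x\notin S_s$.

3. The referee makes $Q_1$ and $Q_2$ cliques. He joins all of $Q_1$ to all of $T$. He joins all of $Q_2$ to every right vertex and every left vertex outside $T$.

Different players use different left vertices, and each of the referee's edges meets $Q_1\cup Q_2$. Hence $G$ is simple.

**Claim.** $|\kappa(G)-\nu(H(\mathbf c,\mathbf a))|\le m$.

*Proof of Claim.* Let $J$ be the bipartite graph of edges between $T$ and the right vertices. These are the only edges leaving $Q_1\cup T$, so a minimum vertex cover of $J$ separates $Q_1$ from $Q_2$. Conversely, deleting fewer than $\nu(J)\le|Z|m$ vertices leaves a vertex of each clique and an edge of $J$, and so leaves $G$ connected. Thus $\kappa(G)=\nu(J)$.

Identify the vertex selected for $u$ and $x$ with the left vertex $(u,x)$ of $H(\mathbf c,\mathbf a)$. Then $J$ contains every edge of $H(\mathbf c,\mathbf a)$, except those at the $p|S_s|\le m$ left vertices with $x\in S_s$. Any other edge of $J$ comes from a pair $(s',x')$ with $s'\ne s$ and $\phi_{s'}(x')=\phi_s(x)$. By (1), its right endpoint lies in $\bigcup_u(\Gamma(u,c_u)+S_s)$. This set has size at most $p|Z|m^{1-\gamma}\le m$. Therefore the two matching sizes differ by at most $m$. □

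**The channels.** Draw a uniform bit $\theta$ and a configuration from $\mathcal D_\theta$. By the claim, the algorithm determines $\theta$ with probability at least $3/4$. Fix its random string so that this remains true.

Let $\Pi$ be the list of its memory states after each of the $p$ players. This is a function of $\mu_1,\dots,\mu_p$ alone. The event $\Pi=\pi$ places a separate condition on each $\mu_u$, so the $\mu_u$ remain independent given this event.

For each block of $2m$ bits $\mu_u(c,s,\cdot,\cdot)$, define

$$\Delta_{u,c,s}(\pi)=2m-\mathsf H\big(\mu_u(c,s,\cdot,\cdot)\mid \Pi=\pi\big)\ge0 .$$

Subadditivity of entropy gives $\mathbb E\sum_{u,c,s}\Delta_{u,c,s}(\Pi)\le\mathsf H(\Pi)\le p\sigma$. By Markov's inequality, with probability at least $0.9$ the values $(\pi,s)$ satisfy

$$\sum_{u,c}\Delta_{u,c,s}(\pi)\le 10p\sigma/t. \tag{3}$$

Hence we can fix $(\pi,s)$ satisfying (3) such that the conditional success probability is at least $0.65$.

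Define $K_{u,c}(a)$ as follows. Draw $\mu_u$ conditioned on $\Pi=\pi$, draw a uniform $\beta\in\{0,1\}^{\mathbb A}$, and output $\beta$ together with the bits $\mu_u(c,s,x,\beta_x)\oplus a(x)\oplus1$ for $x\in\mathbb A$.

The pair $(\Pi,s)$ is independent of $(\theta,\mathbf c,\mathbf a)$. So, given $(\pi,s)$, the referee's information is distributed exactly as the view under these channels. He can finish the computation from this information and $\pi$. The two view distributions therefore have distance at least $0.3$.

**Sensitivity.** Fix $u$ and $c$. Write $\mu(x,\cdot)=\mu_u(c,s,x,\cdot)$, and take all entropies conditioned on $\Pi=\pi$. Let $R$ consist of $\beta$ and all the bits $\mu(x,\beta_x)$. Let $R_x$ be $R$ with the bit $\mu(x,\beta_x)$ omitted. Changing $a(x)$ flips one output bit, so

$$\tau_u(c,x)=\mathbb E\,\big|1-2\,\mathbb P[\mu(x,\beta_x)=1\mid R_x]\big| .$$

By the inequalities of Jensen and Pinsker,

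$$\tfrac12\tau_u(c,x)^2\le1-\mathsf H(\mu(x,\beta_x)\mid R_x)=1-\mathsf H(\mu(x,1-\beta_x)\mid R_x)\le 1-\mathsf H(\mu(x,1-\beta_x)\mid R).$$

The equality holds because $\beta_x$ is uniform and independent of $\mu$ and of the rest of $\beta$. Given $R$, the $m$ bits $\mu(x,1-\beta_x)$ have joint entropy at least $\mathsf H(\mu)-m$. Summing over $x$ therefore gives $\sum_x\tau_u(c,x)^2\le2\Delta_{u,c,s}(\pi)$. By (2) and (3),

$$\mathbb E_{c,x}[\tau_u(c,x)^2]\le\frac{20p\sigma}{t|C|m}\le320\,p^2m^{-5\epsilon}.$$

By Cauchy–Schwarz, the total sensitivity is at most $18p^2m^{-5\epsilon/2}\le m^{-\epsilon}$. □

## 4 Locally Indistinguishable Graphs

It remains to find two distributions with very different matching sizes that no channel system of low sensitivity can distinguish. In this section we build a constant-size component of these distributions. We start from a version of the graphs of Kapralov et al. [17]. A proof in the form we need is in the appendix.

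**Lemma 7.** *For every $r\geq 1$ there are $N\ge100$ and bipartite graphs $F_0,F_1$ on the same $N+N$ vertices, both of girth greater than $2r+1$, with the following properties.*

1. *For every vertex, its radius-$r$ balls in $F_0$ and $F_1$ are isomorphic as rooted trees.*
2. *$F_0$ has a vertex cover with $N/100$ vertices on each side, and $F_1$ has a matching of size $0.99N$.*

Fix the constants

$$L=\lceil1/\epsilon\rceil,\qquad h=L(L+1),\qquad B=h+L,\qquad r=2h+1,$$

and take $N,F_0,F_1$ from Lemma 7. Fix a prime $q_0\ge N$, let $q=q_0^2$, and fix a set $\Lambda\subseteq\mathbb F_q$ of $N$ *labels*. For an element $j$ of a commutative ring, write $v_s(j)=(1,j,\dots,j^{s-1})$.

### 4.1 Chains

**Definition 8.** *A* site *is a pair $(j,w)\in\Lambda\times\mathbb F_q^B$. A* chain *is a sequence of sites $(j_0,w_0),\dots,(j_h,w_h)$ with distinct labels such that, for some distinct $i_1,\dots,i_h\in\Lambda$,*

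$$w_t-w_{t-1}=i_t\big(v_B(j_{t-1})-v_B(j_t)\big)\qquad(1\le t\le h).$$

*Its* markers *are the $L+1$ sites whose indices are multiples of $L+1$.*

Over any commutative ring, for a polynomial $f=\sum_{s=0}^hf_sX^s$ and a vector $w=(w^{(0)},\dots,w^{(B-1)})$, define

$$f*w=\Big(\sum_{s=0}^hf_s\,w^{(s+t)}\Big)_{0\le t<L}.$$

This operation is bilinear and satisfies

$$f*v_B(j)=f(j)\,v_L(j). \tag{4}$$

To any $L+1$ pairs $(j_0,w_0),\dots,(j_L,w_L)$ we associate the linear map

$$f\mapsto\big(f(j_0),\dots,f(j_L),\ f*(w_1-w_0),\dots,f*(w_L-w_{L-1})\big). \tag{5}$$

Its matrix is square, since $(L+1)+L^2=h+1$.

**Lemma 9.** *For the markers of a chain, the map (5) is invertible over $\mathbb F_q$.*

*Proof.* Index the chain as in Definition 8, and let $f$ be in the kernel. Then $f$ vanishes at the label of every marker. For consecutive marker indices $t$ and $t'=t+L+1$,

$$w_{t'}-w_t=i_{t+1}v_B(j_t)+\sum_{s=t+1}^{t+L}(i_{s+1}-i_s)v_B(j_s)-i_{t'}v_B(j_{t'}).$$

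Applying (4) gives

$$\sum_{s=t+1}^{t+L}(i_{s+1}-i_s)f(j_s)\,v_L(j_s)=0.$$

These $L$ Vandermonde vectors are independent and $i_{s+1}\ne i_s$, so each $f(j_s)$ is zero. Hence $f$ has $h+1$ distinct roots, and $f=0$. □

### 4.2 Graphs That Differ Only Along Chains

**Lemma 10.** *There are a constant $g$ and distributions $\mathcal H_0,\mathcal H_1$ on bipartite graphs, each side of which is a copy of $Z_0=\Lambda\times\mathbb F_q^B\times[g]$, with the following properties.*

1. *Every edge joins a left vertex at some site $(j,w)$ to a right vertex at a site of the form $(i,w+i\,v_B(j))$.*
2. *Every graph from $\mathcal H_0$ has a vertex cover containing a $0.01$ fraction of each side. Every graph from $\mathcal H_1$ has a matching of size $0.99|Z_0|$.*
3. *If a set $R$ of sites contains no chain, then the set of edges whose left endpoints lie at sites of $R$ has the same distribution under $\mathcal H_0$ and $\mathcal H_1$.*

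*Proof.* A *labeling* $\chi$ maps each side of $F_\theta$ bijectively to $\Lambda$. There are $g=(N!)^2$ labelings. Define a graph $\hat F_\theta$ on the triples $(y,\chi,w)$, where $y$ is a vertex of $F_\theta$, $\chi$ is a labeling, and $w\in\mathbb F_q^B$. For every edge $yz$ of $F_\theta$ with $y$ on the left, and for all $\chi$ and $w$, join

$$(y,\chi,w)\quad\text{to}\quad\big(z,\chi,\,w+\chi(z)\,v_B(\chi(y))\big).$$

Place $(y,\chi,w)$ at the site $(\chi(y),w)$. On each side there are $g$ vertices at every site. Number them by an independent uniform bijection with $[g]$, and let $\mathcal H_\theta$ be the resulting distribution.

Property 1 holds by construction. Property 2 follows by taking the preimages of the cover and the matching in Lemma 7.

For property 3, keep only the edges of $\hat F_\theta$ whose left endpoints lie at sites of $R$. A path of length at most $r$ in $\hat F_\theta$ projects to a non-backtracking walk in $F_\theta$. By the girth bound this walk is a path, so its labels on each side are distinct. A remaining path of length $r=2h+1$ would therefore have $h+1$ left vertices whose sites form a chain in $R$. So no such path remains. Every remaining component is thus a tree of diameter less than $r$, with at most one vertex at each site on each side.

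Define the *type* of a component by replacing each vertex with its side and site. The type of the component of $(y,\chi,w)$ is determined by $R$, $w$, the side of $y$, and the labeled radius-$r$ ball of $y$ in $F_\theta$. The isomorphism between the two balls of $y$ extends to a side-preserving permutation of the vertices. Hence, as $\chi$ varies, each labeled ball occurs equally often for $\theta=0$ and $\theta=1$.

It follows that the two graphs have equally many vertices in components of each type, and so equally many components of each type. They are therefore isomorphic by a map that preserves sides and sites. After the random numbering they have the same distribution. □

## 5 Amplifying the Gap

We will combine $d=\Theta(\log k)$ independent graphs from $\mathcal H_\theta$. A chain in any one of the $d$ factors may reveal $\theta$, so Lemma 9 must have consequences for the whole product even when it applies to just one factor. For this we take the product over a ring that has many maps to $\mathbb F_q$ and also a map to one large field.

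### 5.1 A Ring with Many Evaluations

We use two published facts about function fields with full constant field $\mathbb F_q$, where $q=q_0^2$.

- For every $d=q_0^i$ with $i\ge1$, there is such a function field of genus at most $d$ with at least $(q_0-1)d$ places of degree one. This is the $i$-th field of the Garcia–Stichtenoth tower [13].
- Such a function field of genus $g'$ has a place of every degree $e\ge4g'+3$ [20, Corollary 5.2.10].

**Lemma 11.** *Let $d>1$ be a power of $q_0$. There is a commutative $\mathbb F_q$-algebra $\mathcal O$ with subspaces $1\in\mathcal O_1\subseteq\mathcal O_2\subseteq\cdots$ such that $\mathcal O_s\mathcal O_t\subseteq\mathcal O_{s+t}$, $\dim\mathcal O_s\le3sd+1$, and the following hold.*

1. *There are algebra homomorphisms $\psi_1,\dots,\psi_d:\mathcal O\to\mathbb F_q$ such that $(\psi_1,\dots,\psi_d)$ maps $\mathcal O_1$ onto $\mathbb F_q^d$.*
2. *For all $s\ge2$ and $e>3sd$, some algebra homomorphism $\mathcal O\to\mathbb F_{q^e}$ is injective on $\mathcal O_s$.*

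*Proof.* In the function field above, choose distinct places $P_0,P_1,\dots,P_d$ of degree one. Let $\mathcal O_s$ be the Riemann–Roch space $\mathcal L(3sdP_0)$, and let $\mathcal O=\bigcup_s\mathcal O_s$. Pole orders add under multiplication, and a divisor of degree $3sd$ has dimension at most $3sd+1$.

Let $\psi_\ell$ be evaluation at $P_\ell$. The kernel of $(\psi_1,\dots,\psi_d)$ on $\mathcal O_1$ is $\mathcal L(3dP_0-P_1-\dots-P_d)$. This divisor and $3dP_0$ both have degree at least twice the genus. By the Riemann–Roch theorem the kernel has codimension $d$, which proves part 1.

For part 2, note that $e>6d\ge4d+3$, so there is a place of degree $e$. Evaluate at this place. A nonzero element of $\mathcal O_s$ has a zero divisor of degree at most $3sd<e$, so it does not vanish there. □

### 5.2 The Product

Choose $\Lambda^*\subseteq\mathcal O_1$ that $(\psi_1,\dots,\psi_d)$ maps bijectively onto $\Lambda^d$, and let

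$$Z=\Lambda^*\times(\mathcal O_B)^B\times[g]^d .$$

Then $100^d\le|Z|\le2^{O(d)}$. The $\ell$-th *projection* of $(j,w,\eta)\in Z$ is $(\psi_\ell(j),\psi_\ell(w),\eta_\ell)\in Z_0$, where $\psi_\ell$ acts on $w$ entrywise. By Lemma 11, the $d$ projections of a uniform element of $Z$ are independent and uniform in $Z_0$.

Given bipartite graphs $H^1,\dots,H^d$ with sides $Z_0$, define their *product* $H^*$ as follows. Each side is a copy of $Z$. A left vertex $(j,w,\eta)$ and a right vertex $(i,w',\eta')$ are adjacent if

$$w'=w+i\,v_B(j)$$

and, for every $\ell$, their $\ell$-th projections are adjacent in $H^\ell$. Note that the entries of $i\,v_B(j)$ lie in $\mathcal O_B$. Let $\mathcal H_\theta^*$ be the distribution of the product of $d$ independent graphs from $\mathcal H_\theta$.

**Lemma 12.** *Under $\mathcal H_0^*$ we always have $\nu(H^*)\le2\cdot5^{-d}|Z|$. Under $\mathcal H_1^*$ we always have $\nu(H^*)\ge0.99^d|Z|$.*

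*Proof.* For $\theta=0$, fix the cover from Lemma 10 in each factor. Every edge of $H^*$ has an endpoint with at least $d/2$ projections in these covers. On each side, the fraction of such vertices is at most $2^d(0.01)^{d/2}=5^{-d}$.

For $\theta=1$, fix the matching from Lemma 10 in each factor. For a $0.99^d$ fraction of the left vertices $y=(j,w,\eta)$, all projections are matched. Let $(i_\ell,w'_\ell,\eta'_\ell)$ be the partner of the $\ell$-th projection, and choose $i\in\Lambda^*$ with $\psi_\ell(i)=i_\ell$ for all $\ell$. By property 1 of Lemma 10, the vertex $z=(i,w+i\,v_B(j),\eta')$ projects to these partners, so it is adjacent to $y$.

Moreover, $z$ determines the projections of $y$. These determine $j$ and $\eta$, and then $z$ determines $w$. Hence the edges $yz$ form a matching. □

### 5.3 The Hard Distributions

Let $e>3B(h+1)d$ and $\mathbb F=\mathbb F_{q^e}$. By Lemma 11 there is a homomorphism $\mathcal O\to\mathbb F$ that is injective on $\mathcal O_{B(h+1)}$. We denote it by a bar.

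**Template.** Let $\mathbb A=\mathbb F^L$ and $C=\mathbb F$, so that $m=q^{eL}$ and $|C|\le m^\epsilon$. A player is a pair $u=(y,Y)$, where $y=(j_u,w_u,\eta_u)\in Z$ is a left vertex and $Y\subseteq Z$ is its neighborhood in some product.

The neighborhood of $y$ is determined by the neighborhoods of its $d$ projections. Hence

$$p\le|Z|\,2^{|Z_0|d}=2^{O(d)}.$$

Writing $i_z$ for the first coordinate of $z\in Z$, define

$$\Gamma(u,c)=\big\{\big(z,\ \overline{i_z}\,c\,v_L(\overline{j_u})\big):z\in Y\big\}.$$

**Distributions.** A configuration from $\mathcal D_\theta$ is drawn as follows.

1. Draw a uniform polynomial $f\in\mathbb F[X]$ of degree at most $h$, and set $c_u=f(\overline{j_u})$.
2. For each $x\in\mathbb A$, independently draw a graph $H^*_x$ from $\mathcal H^*_\theta$.
3. For $u=(y,Y)$ and $x\in\mathbb A$, set $a_u(x+f*\overline{w_u})$ to 1 if $y$ has neighborhood $Y$ in $H^*_x$, and to 0 otherwise.

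**Lemma 13.** *Up to isolated vertices, $H(\mathbf c,\mathbf a)$ is the disjoint union of the $m$ graphs $H^*_x$.*

*Proof.* Map a right vertex $z=(i,w',\eta')$ of $H_x^*$ to $(z,x+f*\overline{w'})$. Map a left vertex $y$ with neighborhood $Y$ to $(u,x+f*\overline{w_u})$, where $u=(y,Y)$. These maps are injective, and their images for different $x$ are disjoint. Every left vertex with bit 1 is in one of the images.

If $z\in Y$, then $w'=w_u+i\,v_B(j_u)$. By (4),

$$f*\overline{w'}=f*\overline{w_u}+\bar i\,c_u\,v_L(\overline{j_u}).$$

So the image of $y$ is adjacent exactly to the images of the vertices in $Y$. □

**Analysis.** The next proof replaces each noisy channel by a random erasure, a standard device in information percolation (see [19]).

**Lemma 14.** *Under any channel system of total sensitivity $\lambda$, the views of $\mathcal D_0$ and $\mathcal D_1$ have distance at most $m\lambda^{L+1}$.*

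*Proof.* Call a tuple of players $(u_0,\dots,u_L)$ *dangerous* if, for some $\ell$, the sites $(\psi_\ell(j_{u_s}),\psi_\ell(w_{u_s}))$ for $s=0,\dots,L$ are the markers of a chain, in order. The players in such a tuple are distinct. The definition does not involve $f$.

Fix $f$, which fixes $\mathbf c$. Change the distributions of the graphs $H_x^*$ from $\mathcal H_0^*$ to $\mathcal H_1^*$, one at a time. In the step for $x$, condition on all the other graphs. Each player $u$ then has just one undetermined bit, at position $x_u=x+f*\overline{w_u}$.

Her two possible output distributions have distance at most $\tau=\tau_u(c_u,x_u)$. They can therefore be written as $(1-\tau)M+\tau M_0$ and $(1-\tau)M+\tau M_1$ for some distributions $M,M_0,M_1$. So we may generate the outputs by first making each player *active* independently with probability $\tau_u(c_u,x_u)$. Only the outputs of active players depend on their undetermined bits.

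Suppose no dangerous tuple consists entirely of active players. Then, for each $\ell$, the sites of the active players' $\ell$-th projections contain no chain. The active players' bits are determined by the edges at these sites in the $d$ independent factors of $H_x^*$. By property 3 of Lemma 10, these bits have the same joint distribution for $\theta=0$ and $\theta=1$.

The distance in this step is thus at most the probability that some dangerous tuple is entirely active. Summing over the steps and averaging over $f$, the distance between the views is at most

$$\sum_{(u_0,\dots,u_L)\text{ dangerous}}m\cdot\mathbb E_{f,x}\prod_{s=0}^L\tau_{u_s}(c_{u_s},x_{u_s}), \tag{6}$$

where $x$ is now uniform in $\mathbb A$ and independent of $f$.

Fix a dangerous tuple, and consider the matrix of (5) for the pairs $(j_{u_s},w_{u_s})$ over $\mathcal O$. Its entries lie in $\mathcal O_B$, so its determinant lies in $\mathcal O_{B(h+1)}$. By Lemma 9, some $\psi_\ell$ maps this determinant to a nonzero element. The determinant is therefore nonzero, and so is its image in $\mathbb F$.

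Consequently, for uniform $f$, the vector

$$(c_{u_0},\dots,c_{u_L},\ x_{u_1}-x_{u_0},\dots,x_{u_L}-x_{u_{L-1}})$$

is uniform. Also, $x_{u_0}$ is uniform and independent of $f$. Hence the $L+1$ pairs $(c_{u_s},x_{u_s})$ are independent and uniform, and the expectation in (6) equals $\prod_s\mathbb E_{c,x}[\tau_{u_s}(c,x)]$. The sum of these products over all tuples of players is $\lambda^{L+1}$. □

### 5.4 The Lower Bound

*Proof of Theorem 1.* We show that more than $nk^{1-8\epsilon}$ bits are needed when $n\ge k^{1+3\epsilon}$ and $k$ is large. The theorem follows by rescaling $\epsilon$.

Let $\delta_0>0$ be a small constant. Let $d$ be the largest power of $q_0$ that is at most $\delta_0\log_2k$. Then $p,|Z|\le k^{O(\delta_0)}$, where the implied constant does not depend on $\delta_0$. Let $e$ be the largest integer such that $m=q^{eL}$ satisfies $3\cdot5^{-d}|Z|m\le k$. Thus

$$\frac{k}{3q^L}<5^{-d}|Z|m\le \frac k3 .$$

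Recall that $5^{-d}|Z|\ge1$. If $\delta_0$ is small enough and $k$ is large, we have

$$k^{1-\epsilon}\le m\le k,\qquad p,|Z|\le m^{\gamma/2},\qquad e>3B(h+1)d .$$

So the template of Section 5.3 is defined and meets the size conditions of Theorem 6.

By Lemmas 12 and 13, every configuration from $\mathcal D_0$ has

$$\nu+m\le3\cdot5^{-d}|Z|m\le k.$$

Every configuration from $\mathcal D_1$ has

$$\nu-m\ge(4.95^d-1)\,5^{-d}|Z|m\ge\frac{4.95^d-1}{3q^L}\,k\ge2^dk\ge k^{1+\delta},$$

where $\delta=\delta_0/q_0$.

Suppose an algorithm distinguishes $\kappa\le k$ from $\kappa\ge k^{1+\delta}$ in space at most $nm^{1-7\epsilon}$. Theorem 6 gives a channel system of total sensitivity at most $m^{-\epsilon}$ whose two views have distance at least $1/4$. By Lemma 14, their distance is at most $m^{1-\epsilon(L+1)}\le m^{-\epsilon}<1/4$. This is a contradiction, so the space exceeds $nm^{1-7\epsilon}\ge nk^{1-8\epsilon}$. □

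*Proof of Corollary 2.* Assume $\epsilon<1$. Apply Theorem 1 with $\epsilon/2$ and $k=\lfloor n^{1/(1+\epsilon/2)}\rfloor$, and let $\delta'$ be the constant it provides. For large $n$ we have $nk^{1-\epsilon/2}\ge n^{2-\epsilon}$ and $k^{\delta'}\ge n^{\delta'/2}$. An estimate within a factor $n^{\delta'/5}$, in either direction, distinguishes the two cases. □

## References

[1] K. J. Ahn, S. Guha, and A. McGregor. Graph sketches: sparsification, spanners, and subgraphs. In *PODS*, 2012.

[2] N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In *STOC*, 2012.

[3] S. Assadi, A. Bernstein, Z. Langley, L. C. Lau, and R. Wang. Streaming and communication complexity of load-balancing via matching contractors. In *SODA*, 2025.

[4] S. Assadi, S. Khanna, and Y. Li. On estimating maximum matching size in graph streams. In *SODA*, 2017.

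[5] S. Assadi and V. Shah. Tight bounds for vertex connectivity in dynamic streams. In *SOSA*, 2023.

[6] A. Azarmehr, S. Behnezhad, A. Ghafari, and M. Sudan. Lower bounds for non-adaptive local computation algorithms. In *FOCS*, 2025.

[7] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32:331–332, 1946.

[8] J. Blikstad, Y. Jiang, S. Mukhopadhyay, and S. Yingchareonthawornchai. Global vs. s-t vertex connectivity beyond sequential: almost-perfect reductions and near-optimal separations. In *STOC*, 2025.

[9] I. Cascudo, R. Cramer, C. Xing, and C. Yuan. Amortized complexity of information-theoretically secure MPC revisited. In *CRYPTO*, 2018.

[10] D. V. Chudnovsky and G. V. Chudnovsky. Algebraic complexities and algebraic curves over finite fields. *J. Complexity*, 4:285–316, 1988.

[11] D. Eppstein, Z. Galil, G. F. Italiano, and A. Nissenzweig. Sparsification: a technique for speeding up dynamic graph algorithms. *J. ACM*, 44(5):669–696, 1997.

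[12] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, 12:251–257, 1963.

[13] A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory*, 61:248–273, 1996.

[14] A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. In *SODA*, 2012.

[15] S. Guha, A. McGregor, and D. Tench. Vertex and hyperedge connectivity in dynamic graph streams. In *PODS*, 2015.

[16] G. Hoppenworth, S. Mahabadi, and J. Tarnawski. Improved sparsification for load balancing. arXiv:2611.39329, 2026.

[17] M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. In *SODA*, 2020.

[18] F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: lower and upper bounds. *J. ACM*, 63(2), 2016.

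[19] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer, 2017.

[20] H. Stichtenoth. *Algebraic Function Fields and Codes*. Second edition, Springer, 2009.

[21] X. Sun and D. P. Woodruff. Tight bounds for graph problems in insertion streams. In *APPROX/RANDOM*, 2015.

[22] E. Verbin and W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. In *SODA*, 2011.

## A Graphs with Isomorphic Balls

We prove Lemma 7. As in [17], we first equalize degrees and then remove short cycles by taking a lift.

**Two multigraphs.** Let $\rho=r+1$, let $d_j=(100\rho)^{j-1}$ for $1\le j\le\rho$, and let $D=\sum_jd_j$. Each side has $99\rho$ vertices of class 0 and one vertex of each class $1,\dots,\rho$. All edges join opposite sides.

In the first multigraph, join every class-0 vertex to the opposite class-$j$ vertex by $d_j$ edges, for each $j\ge1$. For $i\ge1$ and $j\ge i+2$, join opposite vertices of classes $i$ and $j$ by $d_j$ edges. Class-0 vertices now have degree $D$. A vertex of class $1\le i<\rho$ has degree at most

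$$99\rho d_i+\rho d_i+\sum_{j\ge i+2}d_j=\sum_{j\ge i+1}d_j\le D.$$

For each such $i$, add edges between the two class-$i$ vertices until they have degree $D$.

To obtain the second multigraph, remove all edges between classes 0 and 1. Then add a perfect matching between the class-0 vertices, and add $99\rho$ edges between the two class-1 vertices. No degree changes, so both multigraphs have the same number $E$ of edges.

**The lift.** Regular graphs of any degree at least 2 and arbitrarily large girth exist [12]. Taking a bipartite double cover, we get an $E$-regular bipartite graph $W$ of girth greater than $2r+1$. Split it into $E$ perfect matchings.

In each multigraph, replace every vertex by a copy of the corresponding side of $W$, and replace the $E$ edges by the $E$ different matchings. Call the results $F_0$ and $F_1$. They are simple. A cycle in either projects to a closed non-backtracking walk in $W$, so their girth exceeds $2r+1$.

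Vertices inherit their classes. Those of positive class make up a $0.01$ fraction of each side and cover $F_0$. Those of class 0 are perfectly matched in $F_1$. This proves part 2.

**The balls.** Call a vertex of $F_0$ and a vertex of $F_1$ on the same side *$s$-similar* if their classes are equal or are both at most $s$. We claim that, for $1\le s<\rho$, two $s$-similar vertices have the same degree and equally many neighbors in each class $j\ge s+2$. If both classes are at most $s$, these numbers are $D$ and $d_j$. Otherwise the two vertices have the same class, which is at least 2, and the multigraphs agree at such vertices.

It follows that the neighbors of two $s$-similar vertices can be paired into $(s+1)$-similar pairs. Any one prescribed $(s+1)$-similar pair of neighbors can be included in this pairing.

Now match a vertex to itself. This pair is 1-similar. Extend the map one level at a time, always including the pair of parents in the pairing of neighbors. The pairs at depth $t$ are $(t+1)$-similar, so the extension continues to depth $\rho-1=r$. Both balls are trees, so the resulting map is an isomorphism. This proves part 1. □
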